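\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\title{Enforcing and Certifying Uniform Stability for Nonconvex SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform stability allows one dataset to serve for both training and inference. Stochastic gradient descent (SGD) has this property for smooth convex losses, but not in general. We propose {\bf M}ulti{\bf S}cale {\bf Stab}ilization (\texttt{MS-Stab}), which turns SGD with clipped gradients into a learner that is uniformly $\tau$-stable on all datasets, for any prescribed $\tau$, without convexity or smoothness. The new learner returns \emph{exactly} the prediction of noise-free SGD wherever that prediction responds at most linearly to training noise, with a slope set by $\tau$. This agreement can be certified with polylogarithmically many runs on the observed dataset alone. For smooth nonconvex losses, a $\tau$ polynomial in the amplification along the realized trajectory suffices, in place of the worst-case exponential bound. For smooth convex losses, we recover the classical bound up to $\sqrt d$ in dimension $d$ and factors involving $\log n$ and the step size. We prove that $\sqrt d$ is unavoidable, up to logarithms, for stabilizers that make polynomially many queries. We also prove that stabilizers which only refit the model, such as bagging, can need exponentially many fits to match ours. As applications, we obtain conformal prediction and false discovery rate control for arbitrary networks, with no data splitting and no refitting at test points.
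\end{abstract}

\section{Introduction}

\emph{Conformal prediction} uses data $\mathcal D=\{(X_i,Y_i)\}_{i=1}^n$ to build intervals for $m$ test responses such that
\begin{equation}\label{eq:cover}
\pr\big(Y_{n+j}\in\mathcal C_\alpha(X_{n+j})\big)\ge 1-\alpha,\qquad j\in[m],
\end{equation}
whenever the $n+m$ pairs are i.i.d.\ \cite{vovk}. Its classical forms either split the data or refit the model for every test point and candidate response. Lee and Zhang \cite{lee} showed that neither is needed if adding any one example changes the predictions by at most a known $\tau$. Their method, \texttt{LOO-StabCP}, widens the interval given by the training residuals by $2\tau$ on each side. When the bound holds for all datasets, it is called \emph{uniform stability}. It then also gives high-probability generalization bounds \cite{be,fv,bkz} and limits the effect of any $k$ poisoned examples to $k\tau$.

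The difficulty is to obtain $\tau$. Suppose SGD runs for $R$ epochs with learning rate $\eta$, gradients are bounded by $\rho$, and predictions are $\nu$-Lipschitz in the parameter. For smooth convex losses, one may take $\tau$ equal to
\[
\Delta:=R\eta\rho\nu
\]
\cite{hrs,lee}. For nonconvex losses, the corresponding bound is exponential in the training time. Lee and Zhang therefore use the convex formula for neural networks as a heuristic, and leave the gap open. A better worst-case analysis cannot close it, because nonconvex SGD really is unstable on some datasets (Section \ref{sec:nonconvex}).

Inference, however, does not need SGD itself to be stable. It needs \emph{some} stable learner that makes the same predictions on the data at hand. In this paper, we construct such a learner from noisy versions of SGD, run at geometrically increasing noise levels. Its stability is unconditional, and its agreement with SGD can be checked on one dataset (Theorems \ref{thm:main}--\ref{thm:sgd}). We then show when agreement holds (Theorems \ref{thm:convex} and \ref{thm:nonconvex}), prove lower bounds for other stabilizers (Theorem \ref{thm:lower}), and apply the construction to prediction and screening (Theorems \ref{thm:cp} and \ref{thm:fdr}).

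\section{Prior Works on Stability}

Throughout, predictions take values in $[0,w]$, which can be arranged by shifting and truncating.

\medskip\noindent{\bf A priori bounds.}
For nonconvex losses, Hardt et al.\ \cite{hrs} obtain polynomial stability bounds when the step size decays like $1/t$. Later bounds use further structure, such as a Polyak--{\L}ojasiewicz condition \cite{cp} or a very wide shallow network \cite{rk}. With a constant step size and $\varphi$-Lipschitz gradients, Theorem 4 of \cite{lee} replaces $R$ in $\Delta$ by $\sum_{r\le R}(1+\eta\varphi)^{nr}$.

\medskip\noindent{\bf Stability from resampling or noise.}
Bagging stabilizes any bounded learner on average over the deleted example, but gives no comparable guarantee for the worst one \cite{soloff}. Gradient noise gives a worst-case guarantee \cite{mou}, at the price of changing the model. Noise large enough to hide $u$ examples yields stability of order $w/u$. If it also moves the prediction by order $\tau u$, the best compromise between the two is of order $\sqrt{w\tau}$. Under the same condition, we obtain stability $\tau$ and do not move the prediction.

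\medskip\noindent{\bf Testing and enforcing stability.}
Black-box tests of stability have little power without many more than $n$ observations \cite{kb}. Lipschitz filters enforce stability for any black-box function \cite{jr}, but those that handle arbitrary example spaces use $n^{O(w/\tau)}$ evaluations, and related tasks have matching lower bounds \cite{linder}. Formal verification of training bounds the effect of a given number of substitutions, and has been used for generalization bounds \cite{ew}. To our knowledge, no earlier method enforces uniform stability for general gradient training with polynomially many runs while preserving its predictions on well-behaved problems.

\medskip\noindent{\bf Conformal prediction without splitting.}
The methods of \cite{ndiaye,lee} need a known stability bound. The tournament correction \cite{bzb} does not, but it guarantees $1-2\alpha$ and in general uses $n$ fits. Differential privacy alone gives coverage strictly below the level used for calibration \cite{ca}.

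\section{MS-Stab: Multiscale Stabilization}

\subsection{Noise ladders and general framework}

A dataset is a vector $z\in(\mathcal Z\cup\{\bot\})^N$, where $\mathcal Z$ is the example space and $\bot$ marks an empty slot. Two datasets are \emph{neighbors} if one is obtained by emptying one slot of the other. A learner maps $z$ to a prediction function $\hat f_z$. All maps are assumed measurable.

\begin{Def}[Uniform Stability]
A learner is {\bf $\tau$-stable} if $|\hat f_z(x)-\hat f_{z'}(x)|\le\tau$ for all neighbors $z,z'$ and all $x$.
\end{Def}

Fix $\tau\in(0,w)$. Let $K=\lceil\log_2(w/\tau)\rceil$ and $\mathcal U=\{2,4,\dots,2^K\}$.

\begin{Def}[Noise Ladder]
A {\bf ladder} is a family of randomized learners $f^u$, $u\in\mathcal U$, with values in $[0,w]$, such that the laws of $f^u_z(x)$ and $f^u_{z'}(x)$ are within $1/(2u)$ in total variation, for all neighbors $z,z'$ and all $x$.
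\end{Def}

\begin{Def}[Noise Tolerance]
Given a ladder, $\hat f$ is {\bf $(\tau,\beta)$-tolerant} at $(z,x)$ if
\[
\pr\big(|f_z^u(x)-\hat f_z(x)|>\tau u/4\big)\le\beta\qquad\text{for all }u\in\mathcal U.
\]
\end{Def}

Informally, level $u$ has enough noise to hide $u$ examples, and tolerance says that this noise moves the prediction by at most a multiple of $u$. Tolerance concerns one dataset, whereas uniform stability concerns all of them. We define the \emph{stabilized learner} by
\begin{equation}\label{eq:stab}
\tilde f_z(x)=\inf_{v\in[0,w]}\big\{v+\tau\,c_z(v)\big\},
\end{equation}
where
\[
c_z(v)=\max\Big\{\1\{\hat f_z(x)>v\},\ \max_{u\in\mathcal U}2u\Big[\pr\big(f^u_z(x)>v+\tau u/4\big)-\tfrac14\Big]\Big\}.
\]
The quantity $c_z(v)$ is a lower bound on the number of edits needed to reach a $(\tau,1/4)$-tolerant dataset with prediction at most $v$. It is computed without visiting any other dataset.

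\begin{Thm}\label{thm:main}
For any learner $\hat f$ and any ladder:
\begin{enumerate}
\item[(a)] $\tilde f$ is $\tau$-stable.
\item[(b)] $\tilde f_z(x)=\hat f_z(x)$ whenever $\hat f$ is $(\tau,1/4)$-tolerant at $(z,x)$.
\end{enumerate}
\end{Thm}

The converse holds up to a factor of four. Given a $\tau$-stable learner, add noise uniform on $[-\tau u,\tau u]$ and truncate to $[0,w]$. This is a ladder, and $\hat f$ is $(4\tau,0)$-tolerant wherever it agrees with that learner.

Formula \eqref{eq:stab} is modeled on McShane's extension \cite{mcshane}, with $c_z$ as a computable substitute for the inverse sensitivity of \cite{ad}. The principle that privacy implies robustness is known \cite{gh}. Quantiles of noisy predictions have been used for certification at a single noise level \cite{chiang}, and the use of many levels is in the spirit of chaining \cite{aav}.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
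{\bf Algorithm 1} (\texttt{MS-Stab} certificate). {\bf Input:} dataset $z$, target $\tau$, number of repetitions $B$.
\begin{enumerate}
\item Fit $\hat f_z$. For each $u\in\mathcal U$, fit $B$ independent copies $f^{u,1},\dots,f^{u,B}$ of $f^u_z$.
\item At any input $x$, return
\[
L(x)=\min\Big\{\hat f_z(x),\ \min_{u,b}\big[f^{u,b}(x)+\tfrac{\tau u}{4}\big]\Big\},\quad
U(x)=\max\Big\{\hat f_z(x),\ \max_{u,b}\big[f^{u,b}(x)-\tfrac{\tau u}{4}\big]\Big\}.
\]
\end{enumerate}}}

\begin{Thm}\label{thm:compute}
For any learner, ladder, dataset $z$ and input $x$:
\begin{enumerate}
\item[(a)] {\rm (Certification.)} $L(x)\le\tilde f_z(x)\le U(x)$ with probability at least $1-2(3/4)^B$. Under $(\tau,\beta)$-tolerance, $L(x)=U(x)=\hat f_z(x)$ with probability at least $1-KB\beta$.
\item[(b)] {\rm (Evaluation.)} With $O\big(K+(w/\varepsilon)^2\log(2K/\delta)\big)$ runs on $z$, one can compute $\tilde f_z(x)$ to within $\varepsilon$ with probability at least $1-\delta$.
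\item[(c)] {\rm (One run per level.)} There is a randomized learner $\check f$ that uses $K+1$ runs and whose outputs on neighbors can be coupled so that $\E|\check f_z(x)-\check f_{z'}(x)|\le(K+1)\tau$. Under $(\tau,\beta)$-tolerance, $\check f_z(x)=\hat f_z(x)$ with probability at least $1-K\beta$.
\end{enumerate}
\end{Thm}

Thus $O\big(K\log((n+m)/\delta)\big)$ runs give valid brackets at all training and test inputs simultaneously, with probability $1-\delta$. Choosing $\tau$ too small widens the brackets but does not invalidate them.

\subsection{A ladder for SGD}\label{sec:sgd}

Let $N$ be the smallest power of two above $n$, and put $\Lambda=1+\log_2N$. In each of $R$ epochs, SGD visits every slot once. Write $i_t$ for the slot visited at step $t$. This \emph{schedule} is fixed and shared by all runs. From a fixed $\theta_0\in\mathbb R^d$, iterate
\begin{equation}\label{eq:sgd}
\theta_t=\theta_{t-1}-\eta\,g(\theta_{t-1};z_{i_t})+\xi_t,\qquad t=1,\dots,RN,
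\end{equation}
where $g(\cdot\,;\bot)=0$, and predict with $f_{\theta_{RN}}(x)$. The learner $\hat f$ is the case $\xi=0$. With independent uniformly random orders, it is the random-reshuffling SGD of \cite{lee}.

We use the Haar noise of \cite{xwg}, whose partial sums stay small; see \cite{kairouz,denisov} for correlated noise in private SGD. Let $h_0\equiv1/N$ on $[N]$. For each dyadic interval $I\subseteq[N]$ with $|I|\ge2$, let $h_I$ equal $1/|I|$ on the left half of $I$, $-1/|I|$ on the right half, and $0$ elsewhere. The learner $f^u$ runs \eqref{eq:sgd} with
\begin{equation}\label{eq:noise}
\xi_{(r-1)N+a}=s\Big(h_0(a)G_{r,0}+\sum_Ih_I(a)G_{r,I}\Big),\qquad s=u\,\eta\rho\sqrt{R\Lambda},
\end{equation}
where the $G$'s are independent $\mathcal N(0,I_d)$ vectors.

\begin{Thm}\label{thm:sgd}
Suppose $\|g\|\le\rho$. Then $\{f^u\}$ is a ladder, so Theorems \ref{thm:main} and \ref{thm:compute} apply to SGD.
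\end{Thm}

Clipping enforces the only assumption. In particular, the theorem covers ReLU networks of any depth, with any learning rate and any number of epochs.

\begin{Cor}\label{cor:gen}
Suppose: 1) $\|g\|\le\rho$; 2) $z$ holds $n\ge2$ i.i.d.\ examples; and 3) performance is measured by a loss in $[0,1]$ that is $\gamma$-Lipschitz in the prediction. Then, with probability at least $1-\delta$, the training and population risks of $\tilde f_z$ differ by at most
\[
C\Big(\gamma\tau\log n\,\log(e/\delta)+\sqrt{\log(e/\delta)/n}\Big),
\]
where $C$ is universal. The same holds for noise-free SGD after adding the empirical and population fractions of inputs $x$ at which $(\tau,1/4)$-tolerance fails.
\end{Cor}

We next show how small $\tau$ can be while the predictions stay unchanged. The assumptions below concern only the examples present in $z$, and stability does not depend on them.

\subsubsection{Example 1: Convex losses}

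\begin{Thm}\label{thm:convex}
Suppose: 1) each $g(\cdot\,;z_i)$ is $\varphi$-Lipschitz and is the gradient of a convex function; 2) $\eta\varphi\le1$; and 3) $f_\theta(x)$ is $\nu$-Lipschitz in $\theta$. Let $\lambda=\eta\varphi N$. Then SGD is $(\tau,\beta)$-tolerant at $(z,x)$ whenever
\[
\tau\ge4\Delta\sqrt{\Lambda(1+\lambda\Lambda)}\,\Big(\sqrt d+\sqrt{5\log(1/\beta)}\Big).
\]
Moreover, with probability at least $1-\delta$,
\begin{equation}\label{eq:spread}
\max_{b\le B}f^{2,b}(x)-\min_{b\le B}f^{2,b}(x)\le4\Delta\sqrt{5\Lambda(1+\lambda)\log(2B/\delta)}.
\end{equation}
\end{Thm}

For $\lambda=O(1)$, stabilization at $\tau=O(\Delta\sqrt d\log n)$ therefore leaves convex SGD unchanged. The bound \eqref{eq:spread} does not involve $d$, which we use in Section \ref{sec:app}.

\subsubsection{Example 2: Nonconvex losses}\label{sec:nonconvex}

Along the noise-free trajectory on $z$, let $J_t=I-\eta\nabla_\theta g(\theta_{t-1};z_{i_t})$. Define the \emph{realized amplification}
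\[
A=\max_{t\le RN}\ \eta\sum_{t'\le t:\ z_{i_{t'}}\ne\bot}\|J_tJ_{t-1}\cdots J_{t'+1}\|,
\]
where the norm is the operator norm and an empty product is the identity.

\begin{Thm}\label{thm:nonconvex}
Suppose: 1) each $\nabla_\theta g(\cdot\,;z_i)$ is bounded by $\varphi$ and $M$-Lipschitz in operator norm; and 2) $f_\theta(x)$ is $\nu$-Lipschitz in $\theta$. Then SGD is $(\tau,\beta)$-tolerant at $(z,x)$ whenever
\[
\tau\ge12R\eta\rho\,\Lambda\,(1+\varphi A)\max\{\nu,wMA\}\Big(\sqrt d+\sqrt{2\log(RN/\beta)}\Big).
\]
\end{Thm}

If the trajectory crosses a nonconvex region in bounded time and then contracts, $A$ stays bounded however long training continues. The required $\tau$ is then linear in $R\eta$ up to logarithms, as in the convex case. Algorithm 1 does not need to know $A$, $M$, $\varphi$ or $\nu$.

For a concrete case, take $d=1$, the loss $\cos\theta-y\theta$ with $y\in[0,1/2]$, $\theta_0=0$ and $\eta\le1/2$. Predict with $\theta$ truncated to $[0,4]$. Each update $\theta\mapsto\theta+\eta(\sin\theta+y)$ is increasing and preserves $[c,7\pi/6]$ for every $c\in[0,\pi]$.
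\begin{itemize}
\item If all responses are $0$, SGD stays at $0$. One added response $1/2$ moves it to $\eta/2$, after which it grows by a factor of at least $1+2\eta/\pi$ per update until it passes $\pi/2$.
\item If all responses lie in $[1/4,1/2]$, SGD enters $[5\pi/6,7\pi/6]$ within $12/\eta$ updates. There $|J_t|\le1-\eta\sqrt3/2$ at each update, so $A=O(1)$.
\end{itemize}
With $R=2$, $\eta=n^{-1/2}$ and $n$ large, SGD is thus not $\tau$-stable for any $\tau<\pi/2$. Yet on all datasets of the second kind it coincides with a learner that is $\tilde O(n^{-1/2})$-stable everywhere.

\subsection{Limits of other stabilizers}

We now ask whether $\sqrt d$ can be avoided, and whether refitting on other datasets could replace the noise. Fix $R,\eta,\rho,\nu,d,N$ and $x$, and set $w=1$ and $\theta_0=0$. A \emph{problem} is any pair $(g,f)$ with $\|g\|\le\rho$ and $f\in[0,1]$. It is \emph{linear} if $g$ does not depend on $\theta$ and $f$ is $\nu$-Lipschitz. On linear problems, SGD is already $\Delta$-stable.

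\begin{Def}[Stabilizer]
A randomized procedure with output in $[0,1]$ is a {\bf $\tau$-stabilizer with accuracy $\varepsilon$} if its expected output 1) changes by at most $\tau$ between neighbors, on every problem; and 2) is within $\varepsilon$ of $\hat f_z(x)$ for every $z$, on every linear problem.
\end{Def}

\begin{Thm}\label{thm:lower}
Let $d\le2N$ be even, $h\in(0,1]$, and $k=\lceil\log_2(12Q/h)\rceil\le d/128$. On a suitable finite example space, a $\tau$-stabilizer with accuracy $h/4$ must have $\tau\ge h/(4k)$ in each of the following cases.
\begin{enumerate}
\item[(a)] $h=\Delta\sqrt{d/512}$, and the stabilizer knows $g$ and evaluates $f_\theta(x)$ at no more than $Q$ adaptively chosen parameters.
\item[(b)] $h=1$, $\Delta\ge96/\sqrt N$, and the stabilizer only observes $\hat f_{z'}(x)$ on no more than $Q$ adaptively chosen datasets $z'$, which may contain repeated or synthetic examples.
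\end{enumerate}
\end{Thm}

Theorem \ref{thm:convex} with $\varphi=0$ and Theorem \ref{thm:compute}(b) with $\varepsilon=\delta=\min\{h,\Delta\sqrt d\}/8$ give an $O(\Delta\sqrt{d\log N})$-stabilizer with accuracy $h/4$, using $\tilde O(\varepsilon^{-2})$ runs. By (a), this stability is optimal up to logarithms among procedures with polynomially many queries.

For (b), take $\Delta=96/\sqrt N$ and $d\approx N^{1/4}$. Our method attains $\tau=\tilde O(N^{-3/8})$ with polynomially many runs, and Theorem \ref{thm:compute}(c) does so with $O(\log N)$ runs. Any method based only on refitting needs $2^{\Omega(N^{1/4})}$ fits.

\section{Application: Conformal Prediction and Screening}\label{sec:app}

Draw the order of each epoch independently and uniformly. Let $z$ hold $\mathcal D$ in its first $n$ slots, and let $z^{+j}$ also hold $(X_{n+j},Y_{n+j})$ in slot $n+1$. Using runs on $z$ only, form either of two \emph{envelopes}:
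\begin{align}
[\lo(x),\hi(x)]&=[L(x)-\tau,\ U(x)+\tau],\label{eq:env1}\\
[\lo(x),\hi(x)]&=\big[\min\nolimits_bf^{2,b}(x),\ \max\nolimits_bf^{2,b}(x)\big].\label{eq:env2}
\end{align}
In \eqref{eq:env1}, $\tau$ is fixed before seeing the data. Envelope \eqref{eq:env2} needs no $\tau$ and only $B$ runs, but it tracks the lowest noise level instead of noise-free SGD.

\medskip\noindent{\bf Prediction.}
Let $\mathcal Q_p$ denote the lower $p$-quantile of a sample, and fix $\delta\in(0,\alpha)$. Set
\[
\hat q=\mathcal Q_{1-\alpha+\delta}\Big(\big\{\max\{Y_i-\lo(X_i),\,\hi(X_i)-Y_i\}\big\}_{i=1}^n\cup\{\infty\}\Big),\qquad
\mathcal C_\alpha(x)=[\lo(x)-\hat q,\ \hi(x)+\hat q].
\]

\begin{Thm}\label{thm:cp}
Suppose $\|g\|\le\rho$ and $2(n+1)(3/4)^B\le\delta$. Then \eqref{eq:cover} holds with either envelope.
\end{Thm}

When $L=U$ at the training and test inputs, envelope \eqref{eq:env1} returns exactly the \texttt{LOO-StabCP} interval with bound $\tau$ and level $\alpha-\delta$. One may therefore choose $\tau$ by the convex heuristic, and coverage holds whether or not that choice is right. By \eqref{eq:spread}, envelope \eqref{eq:env2} has width $\tilde O(\Delta)$ on convex problems with $\lambda=O(1)$, in any dimension.

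\medskip\noindent{\bf Screening.}
Following \cite{jc}, we test $H_{0j}:Y_{n+j}\le c_j$ for fixed thresholds $c_j$. We use a score $S(y,v)$ that is nondecreasing in the response $y$ and continuous in the prediction $v$. Lee and Zhang apply the Benjamini--Hochberg procedure to stability-adjusted p-values and assess its false discovery rate (FDR) numerically. An additional acceptance step allows a proof.

Let $S_i^-$ and $S_i^+$ be the minimum and maximum of $S(Y_i,v)$ over the envelope at $X_i$. Define $T_j^\pm$ in the same way from $S(c_j,v)$ and the envelope at $X_{n+j}$. For a target level $q$ and $q'=q-\delta>0$, put
\[
p_j=\frac{1+\#\{i\le n:S_i^-\le T_j^+\}}{n+1},\qquad p_j'=\frac{\#\{i\le n:S_i^+\le T_j^-\}}{n+1},
\]
\[
r=\max\big\{k\le m:\#\{j:p_j\le q'k/m\}\ge k\big\},\qquad r'=\max\big\{k\le m:1+\#\{j:p'_j\le q'k/m\}\ge k\big\}.
\]
With probability $r/r'$, reject the hypotheses with $p_j\le q'r/m$. Otherwise reject none. The acceptance probability is near one when the pessimistic count $r$ is close in ratio to the optimistic count $r'$.

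\begin{Thm}\label{thm:fdr}
Suppose $\|g\|\le\rho$ and $2m(n+m)(3/4)^B\le\delta$. Then this procedure has $\mathrm{FDR}\le q$ with either envelope.
\end{Thm}

The proof uses auxiliary rejection counts, a device from conditional calibration \cite{fl,jc2}.

\section{Conclusion and Future Work}

We have shown that uniform stability can be imposed on nonconvex SGD without changing its noise-tolerant predictions, and that the agreement can be certified from a few runs on one dataset. Three questions remain. First, our results are theoretical, and the values of $\tau$ at which large networks are tolerant have yet to be measured. By Corollary \ref{cor:gen}, a network that overfits heavily cannot be tolerant at most inputs with a small $\tau$. Second, Theorem \ref{thm:lower} is a worst-case statement, and ladders tailored to an architecture may avoid the factor $\sqrt d$. Third, Theorem \ref{thm:main} applies to any learner with a ladder, so it would be useful to find good ladders for boosted trees.

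\appendix

\section{Useful Lemmas}

\begin{Lem}[Standard inequalities]\label{lem:std}\
\begin{enumerate}
\item[(i)] {\rm (Dvoretzky--Kiefer--Wolfowitz--Massart.)} The empirical distribution function of $B$ i.i.d.\ draws has uniform error above $t$ with probability at most $2e^{-2Bt^2}$.
\item[(ii)] {\rm (Gaussian concentration.)} If $F$ is $c$-Lipschitz and $G$ is standard Gaussian, then $\pr(F(G)>\E F(G)+ct)\le e^{-t^2/2}$.
\item[(iii)] {\rm (Cocoercivity.)} If $g$ is the $\varphi$-Lipschitz gradient of a convex function on $\mathbb R^d$, then $\|g(\theta)-g(\theta')\|^2\le\varphi\langle\theta-\theta',g(\theta)-g(\theta')\rangle$.
\end{enumerate}
\end{Lem}

\begin{Lem}[\cite{bkz}]\label{lem:bkz}
Suppose a deterministic learner has loss in $[0,1]$, and replacing one training example changes its loss at any point by at most $\epsilon$. For $n\ge2$ i.i.d.\ examples, with probability at least $1-\delta$, its training and population risks differ by at most $C\big(\epsilon\log n\log(e/\delta)+\sqrt{\log(e/\delta)/n}\big)$.
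\end{Lem}

\begin{Lem}\label{lem:hide}\
\begin{enumerate}
\item[(i)] Let $H$ be a uniform $k$-subset of a finite set, and let $T$ be a fixed subset of density at most $1/32$. Then $\pr(|H\cap T|\ge k/2)\le2^{-k}$.
\item[(ii)] Let $\psi_i$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. For any fixed $a\neq0$, we have $\|\sum_ia_i\psi_i\|\ge\|a\|/6$ with probability at least $1-e^{-d/128}$.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) Draw the elements of $H$ in sequence. A union bound over sets of $\lceil k/2\rceil$ draws gives $2^k32^{-k/2}\le2^{-k}$.

(ii) A Rademacher sum with coefficients $a$ has fourth moment at most $3\|a\|^4$. By the Paley--Zygmund inequality, each coordinate of $\sum_ia_i\psi_i$ exceeds $\|a\|/(2\sqrt d)$ in absolute value with probability at least $3/16$. The coordinates are independent. By Hoeffding's inequality, at least $d/8$ of them do so, except with probability $e^{-d/128}$. The norm is then at least $\|a\|/\sqrt{32}$.
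\end{proof}

\section{Proofs of Theorems}

\subsection{Proof of Theorem \ref{thm:main}}

(a) Fix $x$ and $v$, and pass from $z$ to a neighbor. The indicator in $c_z(v)$ changes by at most $1$. By the ladder property, so does each other term. Hence $c_z(v)$ changes by at most $1$ for every $v$, and the infimum \eqref{eq:stab} changes by at most $\tau$.

(b) We prove a stronger statement. Write $V_u=f^u_z(x)$ and define the quartiles
\[
q_u^-=\sup\{v:\pr(V_u<v)\le1/4\},\qquad q_u^+=\inf\{v:\pr(V_u>v)\le1/4\}.
\]
They satisfy
\begin{equation}\label{eq:quart}
\pr(V_u<q_u^-)\le\tfrac14\le\pr(V_u\le q_u^-),\qquad\pr(V_u>q_u^+)\le\tfrac14\le\pr(V_u\ge q_u^+).
\end{equation}
Let $L^*=\min\{\hat f_z(x),\min_u(q_u^-+\tau u/4)\}$ and $U^*=\max\{\hat f_z(x),\max_u(q_u^+-\tau u/4)\}$. We claim that
\begin{equation}\label{eq:sandwich}
L^*\le\tilde f_z(x)\le U^*.
\end{equation}
The upper bound holds because $U^*\in[0,w]$ and $c_z(U^*)=0$. For the lower bound, we check that $v+\tau c_z(v)\ge L^*$ for each $v\in[0,w]$.
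\begin{itemize}
\item If $v\ge L^*$, this follows from $c_z\ge0$.
\item If $0<L^*-v\le\tau$, then $v<\hat f_z(x)$, so $c_z(v)\ge1$.
\item Otherwise $\tau<L^*-v\le w\le\tau2^K$. Choose $u\in\mathcal U$ with $\tau u/2<L^*-v\le\tau u$. Then $v+\tau u/4<L^*-\tau u/4\le q_u^-$. By \eqref{eq:quart}, $\pr(V_u>v+\tau u/4)\ge3/4$, so $c_z(v)\ge u\ge(L^*-v)/\tau$.
\end{itemize}
This proves \eqref{eq:sandwich}. Under $(\tau,1/4)$-tolerance, $q_u^-\ge\hat f_z(x)-\tau u/4$ and $q_u^+\le\hat f_z(x)+\tau u/4$ for every $u$. Thus $L^*=U^*=\hat f_z(x)$. \qed

\subsection{Proof of Theorem \ref{thm:compute}}

(a) If $L^*=\hat f_z(x)$, then $L(x)\le L^*$ surely. Otherwise $L^*=q_u^-+\tau u/4$ for some nonrandom $u$, and $L(x)\le L^*$ as soon as one run at that level is at most $q_u^-$. By \eqref{eq:quart}, this fails with probability at most $(3/4)^B$. The argument for $U(x)\ge U^*$ is symmetric, and \eqref{eq:sandwich} gives the first claim. For the second, $L(x)=U(x)=\hat f_z(x)$ when $|f^{u,b}(x)-\hat f_z(x)|\le\tau u/4$ for all $KB$ runs. Apply a union bound.

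(b) Replace the probabilities in $c_z$ by frequencies from $B_u=\lceil2(\tau u/\varepsilon)^2\log(2K/\delta)\rceil$ runs at level $u$. By Lemma \ref{lem:std}(i), with probability at least $1-\delta$ the error is at most $\varepsilon/(2\tau u)$ for all $u$ and $v$. Then $\tau c_z(v)$, and hence the infimum, changes by at most $\varepsilon$. The estimated $c_z$ is a right-continuous step function, so the infimum is attained at $0$ or at a jump. The number of runs follows from $\tau2^K<2w$.

(c) Let $\Pi(y;c,a)$ be the projection of $y$ onto $[c-a,c+a]$. It is $1$-Lipschitz in $c$, and changing $y$ changes it by at most $2a$. Draw one independent $V_u$ per level. Start from $c=w/2$ and update
\[
c\leftarrow\Pi(V_u;c,3\tau u/4)\qquad\text{for }u=2^K,\dots,4,2.
\]
Output $\check f_z(x)=\Pi(\hat f_z(x);c,\tau/2)$.

For neighbors, couple each level so that the two values of $V_u$ differ with probability at most $1/(2u)$. Each update then adds at most $3\tau/4$ to the expected difference. The last projection adds at most $\tau$, so the total is at most $(K+1)\tau$.

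Suppose now that $|V_u-\hat f_z(x)|\le\tau u/4$ for all $u$. By induction, $|c-\hat f_z(x)|\le\tau u/2$ just before level $u$, and that update sets $c=V_u$. The output is therefore $\hat f_z(x)$. \qed

\subsection{Proofs of Theorem \ref{thm:sgd} and Corollary \ref{cor:gen}}

If $I'$ is one half of a dyadic interval $I$, then $\1_{I'}/|I'|-\1_I/|I|=\pm h_I$. Telescoping gives
\[
\1_{\{a\}}=h_0+\sum_{I\ni a}\pm h_I,
\]
a sum of $\Lambda$ terms. So the $N\times N$ matrix $\Psi$ with columns $h_0,h_I$ is invertible, and $\Sigma=\Psi\Psi^\top$ satisfies $(\Sigma^{-1})_{aa}=\Lambda$ for every $a$.

To handle the dependence of gradients on past noise, we use a triangular factorization, as in \cite{denisov}. Let $C$ be the lower-triangular Cholesky factor of the block-diagonal matrix with $R$ blocks $\Sigma$, acting on the time index. Then $\zeta=s^{-1}C^{-1}\xi$ consists of independent standard Gaussian vectors, and $\theta_t$ depends only on $\zeta_1,\dots,\zeta_t$.

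Let $z,z'$ be neighbors. For any trajectory, define
\[
\chi=s^{-1}C^{-1}\big(\theta_t-\theta_{t-1}+\eta g(\theta_{t-1};z_{i_t})\big)_{t\le RN}.
\]
For every $t$, the sequences $\chi_{1:t}$ and $\theta_{1:t}$ determine each other. When training on $z$, we have $\chi=\zeta$. When training on $z'$, we have $\chi=\zeta+s^{-1}C^{-1}b$, where
\[
b_t=\eta\big[g(\theta_{t-1};z_{i_t})-g(\theta_{t-1};z'_{i_t})\big].
\]
The sequence $b$ has at most one nonzero entry per epoch, of norm at most $\eta\rho$. Since $C^{-1}$ is lower triangular, $(C^{-1}b)_t$ is a function of $\chi_{1:t-1}$. By the chain rule, the laws of the two trajectories satisfy
\[
\mathrm{KL}(P_{z'}\,\|\,P_z)=\frac{\E_{z'}\|C^{-1}b\|^2}{2s^2}\le\frac{R\Lambda\eta^2\rho^2}{2s^2}=\frac1{2u^2}.
\]
Pinsker's inequality bounds their total variation distance by $1/(2u)$. The prediction is a function of the trajectory, which proves the theorem.

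For the corollary, a replacement consists of two neighbor moves, so Lemma \ref{lem:bkz} applies to $\tilde f$ with $\epsilon=2\gamma\tau$. The losses of $\hat f_z$ and $\tilde f_z$ agree at tolerant inputs and differ by at most $1$ elsewhere. \qed

\subsection{Proof of Theorem \ref{thm:convex}}

Compare two runs on $z$ at level $u$, with Gaussian coefficients $G$ and $G'$, and put $\Gamma=G-G'$. The noise-free run corresponds to $G'=0$. Let $H_I(a)=\sum_{a'\le a}h_I(a')$, which is supported in $I$ and lies in $[0,1/2]$.

In epoch $r$, write the difference of the iterates after $a$ steps as $v_a+b_a$, where
\[
b_a=s\Big(-(1-a/N)\Gamma_{r,0}+\sum_IH_I(a)\Gamma_{r,I}\Big).
\]
The increments of $b_a$ are the noise differences. Thus $v_a=v_{a-1}-\eta D_a$, where $D_a$ is the gradient difference. For $\varphi>0$, Lemma \ref{lem:std}(iii) and $\eta\varphi\le1$ give
\[
\|v_a\|^2\le\|v_{a-1}\|^2-\frac\eta\varphi\|D_a\|^2+2\eta\|b_{a-1}\|\|D_a\|\le\|v_{a-1}\|^2+\eta\varphi\|b_{a-1}\|^2.
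\]
The final bound also holds for $\varphi=0$, when $D_a=0$. Let $e_r$ be the difference at the end of epoch $r$. Since $b_0=-s\Gamma_{r,0}$ and $b_N=0$,
\begin{equation}\label{eq:energy}
\|e_r\|^2\le\|e_{r-1}+s\Gamma_{r,0}\|^2+\eta\varphi\sum_{a=0}^{N-1}\|b_a\|^2.
\end{equation}

\emph{Mean.} Take $G'=0$. Then $\Gamma_{r,0}$ is centered and independent of $e_{r-1}$, and $\E\|b_a\|^2\le s^2d\Lambda$. So $\E\|e_R\|^2\le Rs^2d(1+\lambda\Lambda)$. Using $\nu s\sqrt R=u\Delta\sqrt\Lambda$,
\[
\E|f_z^u(x)-\hat f_z(x)|\le u\Delta\sqrt{d\Lambda(1+\lambda\Lambda)}.
\]

\emph{Concentration.} Let $G'$ be arbitrary, and let $\Gamma_r$ collect the coefficients of epoch $r$. Dyadic intervals of equal length are disjoint. The triangle and Cauchy--Schwarz inequalities across lengths therefore give
\[
\sum_{a=0}^{N-1}\|b_a\|^2\le s^2\Big(N+\sum_{l=1}^{\log_2N}\frac{2^l}4\Big)\|\Gamma_r\|^2\le\frac32Ns^2\|\Gamma_r\|^2.
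\]
Induction in \eqref{eq:energy}, with Minkowski's inequality, yields
\[
\|e_R\|\le s\sum_r\|\Gamma_{r,0}\|+s\sqrt{3\lambda/2}\,\|\Gamma\|\le s\sqrt{\tfrac52R(1+\lambda)}\,\|\Gamma\|.
\]
Hence $f^u_z(x)$ is Lipschitz in $G$ with constant $u\Delta\sqrt{5\Lambda(1+\lambda)/2}$. Lemma \ref{lem:std}(ii), applied to $|f^u_z(x)-\hat f_z(x)|$, proves tolerance. Applying it to $\pm f^2_z(x)$, with a union bound over $B$ runs, proves \eqref{eq:spread}. \qed

\subsection{Proof of Theorem \ref{thm:nonconvex}}

Let $W_t=\sum_{t'\le t}\xi_{t'}$ and $\omega=\max_t\|W_t\|$. Let $e_t$ be the difference between the noisy and noise-free iterates, and put $v_t=e_t-W_t$. At an empty slot, $v_t=v_{t-1}$. At an occupied slot, Taylor expansion around the noise-free iterate gives
\[
v_t=J_tv_{t-1}-\eta\big(\nabla_\theta g(\theta_{t-1};z_{i_t})W_{t-1}+\epsilon_t\big),\qquad\|\epsilon_t\|\le\tfrac M2\|e_{t-1}\|^2.
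\]
Unrolling the recursion,
\[
\|e_t\|\le(1+\varphi A)\omega+\tfrac{MA}2\max_{t'<t}\|e_{t'}\|^2.
\]
If $2MA(1+\varphi A)\omega\le1$, induction gives $\|e_t\|\le2(1+\varphi A)\omega$ for all $t$. If not, the two predictions differ by at most $w<2wMA(1+\varphi A)\omega$. In both cases,
\[
|f^u_z(x)-\hat f_z(x)|\le2(1+\varphi A)\max\{\nu,wMA\}\,\omega.
\]
Each $W_t$ is an isotropic Gaussian vector with coordinate variance at most $s^2(R+\Lambda)\le2(uR\eta\rho\Lambda)^2$. By Lemma \ref{lem:std}(ii) and a union bound, with probability at least $1-\beta$,
\[
\omega\le\sqrt2\,uR\eta\rho\Lambda\Big(\sqrt d+\sqrt{2\log(RN/\beta)}\Big).
\]
Since $8\sqrt2\le12$, the predictions then differ by at most $\tau u/4$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

As in the query lower bounds of \cite{linder}, we build a problem that looks well behaved from each of two nearby datasets, but has very different predictions at them.

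Let $p=d/2$ in case (a) and $p=N$ in case (b), so that $k\le p/64$. Take $\mathcal Z=[2p]$. Let $S$ be a uniform $p$-subset of $\mathcal Z$ and $H$ a uniform $k$-subset of $S$. The dataset $z^1$ lists $S$ in random order in its first $p$ slots, and $z^0$ is obtained by emptying the slots of $H$. We describe each query by a vector $a\in\mathbb R^{2p}$.

\emph{A linear problem.} In case (a), let $g(\theta;i)=-\rho e_i$, where $e_i$ is a coordinate vector. Identify a query $\theta$ with $a=\theta/(R\eta\rho)$, and take the prediction
\[
F(a)=h\big(1-16\|a-\1_S\|/\sqrt p\big)_+.
\]
In case (b), let $g(\theta;i)=-\rho\psi_i$, with independent $\psi_i$ as in Lemma \ref{lem:hide}(ii). Identify a queried dataset with its vector of counts $a$, so that SGD ends at $R\eta\rho\sum_ia_i\psi_i$. Take the prediction
\[
F(a)=\Big(1-\frac{96}{\sqrt p}\Big\|\sum_i(a_i-\1_S(i))\psi_i\Big\|\Big)_+.
\]
In both cases the prediction is $\nu$-Lipschitz in $\theta$, and it equals $h$ at $z^1$. The prediction that is identically zero also defines a linear problem.

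\emph{A hybrid problem.} Call $a$ \emph{near} if $\|a-\1_S\|\le\sqrt p/16$. A near vector differs from $\1_S$ by $1/2$ or more in at most $p/64$ coordinates. Say that $a$ \emph{keeps $H$} if $a_i>1/2$ for more than half of the $i\in H$. Let $F^*(a)=0$ if $a$ is near and does not keep $H$, and let $F^*(a)=F(a)$ otherwise.

In case (a), $F^*$ defines a problem with the same $g$. In case (b), it is realized with $g(\theta;i)=-\rho(N+1)^{-i}e_1$, because the final parameter then determines the counts.

\emph{The view from $z^1$.} Run the stabilizer on $z^1$ with answers $F$. Given $z^1$ and the $\psi_i$, its queries are independent of $H$. A query has $F^*\ne F$ only if it is near and at least half of $H$ lies in $\{i\in S:a_i\le1/2\}$. For a near query, this set has density at most $1/64$ in $S$. By Lemma \ref{lem:hide}(i), the event has probability at most $2^{-k}$ per query.

\emph{The view from $z^0$.} Run the stabilizer on $z^0$ with all answers zero. Given $z^0$, its queries are independent of $H$ and the $\psi_i$, and $H$ is uniform among the $k$-subsets of the $p+k$ examples absent from $z^0$. A query can have $F^*\ne0$ in two ways.
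\begin{itemize}
\item It is near and keeps $H$. Then the absent examples with $a_i>1/2$ number at most $p/64+k\le p/32$ and include half of $H$. This has probability at most $2^{-k}$ by Lemma \ref{lem:hide}(i).
\item It is not near and $F(a)>0$. This is impossible in case (a). In case (b), it has probability at most $e^{-d/128}\le2^{-k}$ by Lemma \ref{lem:hide}(ii).
\end{itemize}

\emph{Conclusion.} With the same internal randomness, each of these executions agrees with the execution under $F^*$ unless one of the above events occurs. Let $\mu(z)$ be the expected output under $F^*$. Averaging over the construction and using accuracy on linear problems,
\[
\E\mu(z^1)\ge\tfrac{3h}4-Q2^{-k},\qquad\E\mu(z^0)\le\tfrac h4+2Q2^{-k}.
\]
Stability gives $\mu(z^1)-\mu(z^0)\le k\tau$ for every realization. Thus $k\tau\ge h/2-3Q2^{-k}\ge h/4$. \qed

\subsection{Proof of Theorem \ref{thm:cp}}

We first define a reference prediction $f_j^\circ$. For \eqref{eq:env1}, let $f^\circ_j=\tilde f_{z^{+j}}$. For \eqref{eq:env2}, let $f_j^\circ(x)$ be the lower median of $f^2_{z^{+j}}(x)$. Conditionally on all the data and the schedule, for every $x$,
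\begin{equation}\label{eq:envelope}
\pr\big(f_j^\circ(x)\notin[\lo(x),\hi(x)]\big)\le2(3/4)^B.
\end{equation}
For \eqref{eq:env1}, this follows from Theorems \ref{thm:main}(a) and \ref{thm:compute}(a). For \eqref{eq:env2}, the level-$2$ laws on $z$ and $z^{+j}$ are within $1/4$ in total variation. Each run on $z$ is therefore at most $f^\circ_j(x)$ with probability at least $1/4$, and at least $f^\circ_j(x)$ with probability at least $1/4$.

The function $f_j^\circ$ depends only on the sequence of examples and empty slots visited. Permuting the $n+1$ examples of $z^{+j}$, and relabeling the schedule accordingly, preserves that sequence. It also preserves the joint law of the data and schedule. Hence the residuals $|Y_i-f^\circ_j(X_i)|$, $i\in[n]\cup\{n+j\}$, are exchangeable. With probability at least $1-\alpha+\delta$,
\[
|Y_{n+j}-f_j^\circ(X_{n+j})|\le\mathcal Q_{1-\alpha+\delta}\big(\{|Y_i-f^\circ_j(X_i)|\}_{i=1}^n\cup\{\infty\}\big).
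\]
By \eqref{eq:envelope}, the envelope contains $f^\circ_j$ at all $n+1$ inputs except with probability $\delta$. When both events hold, the right side is at most $\hat q$ and $Y_{n+j}\in\mathcal C_\alpha(X_{n+j})$. \qed

\subsection{Proof of Theorem \ref{thm:fdr}}

Let $\mathcal E$ be the event that the envelope contains $f^\circ_j$ at all $n+m$ inputs, for every $j$. By \eqref{eq:envelope}, $\pr(\mathcal E^c)\le\delta$.

Fix $j$. Let $i$ range over $[n]\cup\{n+j\}$ and put $S^\circ_i=S(Y_i,f^\circ_j(X_i))$. Define
\[
p^\circ_j=\frac{\#\{i:S_i^\circ\le S^\circ_{n+j}\}}{n+1},\qquad
p_l^{(j)}=\frac{\#\{i:S_i^\circ\le S(c_l,f_j^\circ(X_{n+l}))\}}{n+1}\quad(l\ne j),
\]
and
\[
r_j=\max\big\{k\le m:1+\#\{l\ne j:p_l^{(j)}\le q'k/m\}\ge k\big\}\ge1.
\]
The count $r_j$ is invariant under the permutations used in the preceding proof. So the scores $S_i^\circ$ are exchangeable given $r_j$, and $\pr(p^\circ_j\le t\mid r_j)\le t$ for all $t\ge 0$.

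On $\mathcal E$, we have $p_l'\le p_l^{(j)}\le p_l$ for $l\ne j$, and hence $r\le r_j\le r'$. If $H_{0j}$ also holds, monotonicity of $S$ gives $p^\circ_j\le p_j$. The procedure makes exactly $r$ rejections with probability $r/r'$ and none otherwise. Therefore
\[
\mathrm{FDR}\le\delta+\sum_{j=1}^m\E\,\frac{\1\{\mathcal E,\ H_{0j},\ p_j\le q'r/m\}}{r'}
\le\delta+\sum_{j=1}^m\E\,\frac{\1\{p_j^\circ\le q'r_j/m\}}{r_j}\le\delta+q'=q.
\]
\qed

\end{document}
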